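# Minimax Rates for Univariate k-Mean Clustering under Log-Concavity

Claude

*Autonomous unpublished manuscript*

A sample of size $n$ from a log-concave density on the line is used to choose $k$ cluster centers, where $2\le k\le n^{1/3}$. The loss is the excess of the within group variance over its population minimum, in units of the total variance. The minimax risk is shown to be of exact order
$$k^{-1}n^{-3/4}+n^{-1}\log(2+n/k^3),$$
with absolute constants, and the ordinary $k$-mean estimator attains this order.

The first term comes from densities close to a (possibly asymmetric) double exponential, whose Hessian is singular. For $2\le k\le n^{1/4}/\log n$, the rate $n^{1/4}$ known for the double exponential is shown to be the minimax rate for the centers over all log-concave densities. The upper bounds rest on a cubic growth inequality which needs no condition on the Hessian.

## 1. Introduction

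Let $P$ be a distribution on $\mathbb R$ with variance $\sigma^2\in(0,\infty)$. For a vector $c=(c_1,\dots,c_k)$ of centers in increasing order, put
$$d_c(x)=\min_j|x-c_j|,\qquad W(c)=\int d_c^2\,dP .$$
The cluster $K_j(c)$ is the set of points nearest to $c_j$. Let $c^*$ minimize $W$, let $D_k=W(c^*)$, and call $\Delta(c)=W(c)-D_k$ the excess distortion. Given a sample $X_1,\dots,X_n$ with empirical measure $P_n$, the $k$-mean estimator $\hat c$ is a global minimizer of $W_n(c)=\int d_c^2\,dP_n$.

Hartigan [8] and Pollard [16] proved that $\hat c$ is asymptotically normal when the Hessian of $W$ at $c^*$ is nonsingular. Serinko and Babu [18] observed that this condition fails for the double exponential distribution with $k=2$. There the centers converge at rate $n^{1/4}$, and $\Delta(\hat c)$ is of order $n^{-3/4}$. They also gave a distribution with the slower rate $n^{1/6}$. Radchenko [17] treats related singular problems.

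Finite sample results are of two kinds. Over all distributions on a bounded interval, the minimax excess distortion is of order $n^{-1/2}$ for fixed $k\ge 3$ [3], and a recent preprint [21] obtains the order $k^{-3/2}n^{-1/2}$. For distributions satisfying a Hessian or margin condition, the bound improves to $n^{-1}\log n$ [2] and to $n^{-1}$ [12, 13]. Strict log-concavity is a standard way to verify the Hessian condition [2, 14]. However, the constants in these fast bounds depend on the distribution, and the double exponential shows that they cannot be uniform over log-concave densities.

Log-concave densities form the classical class for this problem, because $c^*$ is unique for them [19]. It is therefore natural to ask how slow $k$-mean clustering can be in this class, and whether another estimator is faster. Let $\mathcal L$ be the set of distributions with a log-concave density, and put
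$$R=R(n,k)=\frac1{k\,n^{3/4}}+\frac{\log(2+n/k^3)}{n}.$$
Theorems 1–3 show that there is an absolute constant $C$ such that, for all $2\le k\le n^{1/3}$,
$$\frac RC\le\inf_{c_n}\sup_{P\in\mathcal L}\frac{E\Delta(c_n)}{\sigma^2}\le\sup_{P\in\mathcal L}\frac{E\Delta(\hat c)}{\sigma^2}\le CR. \tag{1}$$
The infimum is over all estimators with $k$ centers. The error in the centers is measured by
$$\|c-c^*\|^2=\sum_jP(K_j(c^*))(c_j-c_j^*)^2 .$$
Its minimax order in probability is $\sigma n^{-1/4}$ for $2\le k\le n^{1/4}/\log n$. In this range, then, the double exponential singularity of [18] determines the difficulty of the whole class.

The condition $n\ge k^3$ ensures that the expected number of observations in each optimal cluster is bounded away from zero. Larger $k$ is not treated here, and the best constants are not determined.

Section 2 gives the assumptions and preliminary lemmas. Section 3 derives lower bounds near the double exponential distribution. Section 4 proves the growth inequality, the upper bounds, and the necessity of the logarithmic term. The preliminary lemmas are proved in Appendices A and B.

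## 2. Assumptions and Preliminary Results

The notation $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Small positive absolute constants are denoted by $\varepsilon,\varepsilon_0,\dots$. Constants in moment bounds may depend on the order of the moment. The assumptions are as follows; the normalization in the first is harmless by affine equivariance.

(H1) $P$ has a log-concave density $f=e^\varphi$, its mean is $O(1)$, and $\sigma\asymp1$.

(H2) $2\le k\le n^{1/3}$.

Assumption (H1) and $k\ge2$ are in force throughout. Put $\lambda=k^{-3}$ and $M=n/k^3$.

Position is measured on the companding scale of Panter and Dite [15],
$$z(x)=k\int_{-\infty}^xf^{1/3}\Big/\int f^{1/3},\qquad m(x)=\min\{z(x),k-z(x)\}.$$
For an interval $J$ with $P(J)>0$, let $z(J)$ be the increment of $z$ over $J$. Let $f_J=\sup_Jf$, let $s_J$ be the conditional standard deviation on $J$, and put $w(J)=P(J)s_J^2$. Let $Q$ be the quantile function, and put $I=f\circ Q$ on $(0,1)$, with $I(0)=I(1)=0$.

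**Lemma 1.** (i) *For every such $J$,*
$$w(J)\asymp\lambda z(J)^3,\qquad P(J)\asymp z(J)f_J^{2/3}/k,\qquad s_J\asymp z(J)f_J^{-1/3}/k .$$
*If $y\in\bar J$ and $f(y)\gtrsim f_J$, then $\int_J|x-y|^a\,dP\lesssim P(J)s_J^a$ for $a\ge1$.*

(ii) *The function $I$ is concave. For $x$ interior to the support and all $y$,*
$$f(y)\le\Big(1+\frac{|z(y)-z(x)|}{m(x)}\Big)^3f(x). \tag{2}$$
*In particular, $(m(x)/k)^3\lesssim f(x)\lesssim1$.*

For $1\le j\le k$, define $x_j$ by $z(x_j)=j-\frac12$, and put
$$f_j=f(x_j),\quad h_j=f_j^{-1/3}/k,\quad q_j=f_jh_j,\quad m_j=\min(j,k+1-j).$$
Let $j_0=\lceil k/2\rceil$. By Lemma 1,
$$q_jh_j^2=\lambda,\qquad k^{-1}\lesssim h_j\lesssim m_j^{-1},\qquad\lambda m_j^2\lesssim q_j\lesssim k^{-1},\qquad f_{j_0}\asymp1, \tag{3}$$
$$f(x)\asymp f_j\quad\text{whenever }z(x)\asymp j\text{ and }k-z(x)\asymp k+1-j. \tag{4}$$
On $J_i=\{i-1<z\le i\}$ put $H(x)=h_i+|x-x_i|$. Lemma 1(i) gives
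$$\int_{J_i}H^a\,dP\lesssim q_ih_i^a. \tag{5}$$

Call $c$ *$L$-regular* if each of the $k+1$ intervals into which its centers divide the line has $z$-length in $[1/L,L]$. Constants in statements about regular vectors may depend on $L$. In every application $L$ is absolute, and it is usually not mentioned.

**Lemma 2.** *Let $c$ and $c'$ be regular.*

(i) *On $[c_j,c_{j+1}]$ one has $f\asymp f_j\asymp f_{j+1}$. Moreover $c_{j+1}-c_j\asymp h_j$, $z(K_j(c))\asymp1$, and $P(K_j(c))\asymp q_j$.*

(ii) *On the support, $d_c\lesssim H$. On $K_j(c)$, $d_{c'}-d_c\lesssim\min(|c_j-c_j'|,m_j^{-1})$.*

(iii) *For $\nu=P$ or $P_n$ and any Borel set $\Omega$,*
$$\int_\Omega(d_c^2-d_{c'}^2)^2\,d\nu\lesssim\Big(\max_i\int_{J_i}H^2d\nu\Big)\sum_j\min(|c_j-c_j'|,m_j^{-1})^2,$$
*where the sum may be restricted to those $j$ for which $K_j(c)\cup K_j(c')$ meets $\Omega$.*

**Lemma 3.** *There is an absolute $L$ such that $c^*$ is $L$-regular and the following holds under (H2). There is a random variable $S\in\{0\}\cup[1,\infty)$ with $ES^{13}\lesssim1/M$, and almost surely an $L$-regular vector $\tilde c$, such that*
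$$|W(\tilde c)-W(\hat c)|+|W_n(\tilde c)-W_n(\hat c)|\lesssim\lambda S^{13}.$$
*If $S=0$, then $\tilde c=\hat c$.*

The proof inserts and deletes centers, a familiar device in quantization theory [6]. Asymptotic results on the sizes of sample clusters are due to Wong [20].

As in [8, 18], a partition will also be described by its split points $0=t_0<t_1<\dots<t_k=1$. Let $p_j=t_j-t_{j-1}$, let $\mu_j$ be the mean of $Q$ on $(t_{j-1},t_j)$, and put
$$V_j=\int_{t_{j-1}}^{t_j}(Q-\mu_j)^2,\qquad V(t)=\sum_jV_j .$$
Thus $\sigma^2-V$ is the split function of [18], and $\min V=D_k$. For $j\ge2$ and $j\le k-1$, respectively, put
$$\alpha_j=\mu_j-Q(t_{j-1})=\frac1{p_j}\int_{t_{j-1}}^{t_j}\frac{t_j-u}{I(u)}du,\qquad\beta_j=Q(t_j)-\mu_j=\frac1{p_j}\int_{t_{j-1}}^{t_j}\frac{u-t_{j-1}}{I(u)}du. \tag{6}$$
Let $\tilde\alpha_j=\alpha_jI(t_{j-1})$ and $\tilde\beta_j=\beta_jI(t_j)$, with $\tilde\alpha_1=\tilde\beta_k=0$. Let $I_t$ be the piecewise linear interpolant of $I$ at $t_0,\dots,t_k$. By (6) and concavity,
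$$\gamma_j:=p_j-\tilde\alpha_j-\tilde\beta_j=\int_{t_{j-1}}^{t_j}\frac{I-I_t}{I}\ge0. \tag{7}$$

**Lemma 4.** *One has $\partial V_j/\partial t_j=\beta_j^2$ and $\partial V_j/\partial t_{j-1}=-\alpha_j^2$. The second derivative of $V_j$ in the direction $(\xi_iI(t_i))_i$ is*
$$\frac2{p_j}\Big[\tilde\alpha_j\tilde\beta_j(\xi_j-\xi_{j-1})^2+\gamma_j\big(\tilde\alpha_j\xi_{j-1}^2+\tilde\beta_j\xi_j^2\big)\Big]. \tag{8}$$
*Hence every $V_j$ is convex. A vector whose centers are the means of their clusters, all of positive probability, is optimal.*

**Remark 1.** The inequality $\gamma_j\ge0$ is the classical fact behind the uniqueness and convergence theorems of Trushkin [19] and Kieffer [9], and Lemma 4 is a reformulation of it. By (8), the Hessian of $V$ is singular exactly when $I=I_t$. For the double exponential, $I(u)=\min(u,1-u)$.

## 3. Distributions near the Double Exponential

Both lower bounds in this paper use perturbations which shift the mean of a cluster without changing its probability. Suppose that $f>0$ on $\mathbb R$. Let $r_j=\varepsilon_0h_j$ and $\Omega_j=[c_j^*-r_j,c_j^*+r_j]$. By Lemmas 2 and 3, $\varepsilon_0$ can be chosen so that $\Omega_j$ is interior to $K_j(c^*+v)$ whenever $|v_i|\le r_i$ for all $i$.

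Fix a smooth odd function $\chi$, supported in $[-1,1]$, with $\int y\chi(y)\,dy=1$. Put
$$\psi_j(x)=\chi\Big(\frac{x-c_j^*}{r_j}\Big)\frac{f(c_j^*)}{f(x)},\qquad dP_\delta=\Big(1+\sum_j\delta_j\psi_j\Big)dP .$$
Write $W_\delta$ for the criterion under $P_\delta$ and $D(\delta)$ for its minimum.

**Lemma 5.** *Let $0<\kappa\le1$. Suppose that, on each $\Omega_j$ with $\delta_j\ne0$, $\varphi$ is twice continuously differentiable with $|\varphi'|\lesssim1$ and $-\varphi''\asymp\kappa$. If $|\delta_j|\le\varepsilon_1\kappa h_j^2$ for all $j$, then:*

(i) *$P_\delta\in\mathcal L$, its density lies between $f/2$ and $2f$, and its optimal vector is regular with respect to $P$.*

(ii) *For two such vectors, the total variation distance between $P_\delta^n$ and $P_{\delta'}^n$ is $\lesssim(n\sum_jq_j(\delta_j-\delta_j')^2)^{1/2}$.*

(iii) *If $|v_i|\le r_i$ for all $i$, then $W_\delta(c^*+v)=W(c^*+v)-\sum_jg_j\delta_jv_j$, where $g_j=2f(c_j^*)r_j^2\asymp q_jh_j$.*

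*Proof.* The relevant $\psi_j$ have disjoint supports and $P$-mean zero. They satisfy $|\psi_j|\lesssim1$, $|\psi_j''|\lesssim h_j^{-2}$, and $\int\psi_j^2dP\lesssim q_j$. For small $\varepsilon_1$, one has $|\delta_j\psi_j|\le\frac12$ and
$$(\log(1+\delta_j\psi_j))''\le2|\delta_j\psi_j''|\le-\varphi'' .$$
The $z$-lengths under $P$ and $P_\delta$ are comparable, so Lemma 3 completes (i). Part (ii) is Pinsker's inequality, with relative entropy bounded by the chi-square divergence. Part (iii) follows from $\int\chi(y)(r_jy-v_j)^2dy=-2r_jv_j$. ∎

**Theorem 1.** *Let $2\le k\le n^{1/4}$. There are $P_+,P_-\in\mathcal L$, with variances $\asymp1$, such that every estimator $c_n$ satisfies*
$$\max_\pm E_\pm\Delta_\pm(c_n)\gtrsim k^{-1}n^{-3/4},\qquad\max_\pm P_\pm^n\big(\|c_n-c^\pm\|_\pm\ge\varepsilon n^{-1/4}\big)\ge\tfrac14 .$$
*Here $\Delta_\pm$, $c^\pm$ and $\|\cdot\|_\pm$ are the excess distortion, optimal vector and norm belonging to $P_\pm$.*

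*Proof.* For $0<\kappa\le1$, let $g(x)=\exp(-x-\kappa x^2/2)$ on $x\ge0$. Let $a_l$ be the first center of the optimal $l$-vector for the density proportional to $g$. Then $a_l\asymp1/l$, by Lemmas 2 and 3 for $l\ge2$ and directly for $l=1$. Put $\varrho=a_{\lceil k/2\rceil}/a_{\lfloor k/2\rfloor}\asymp1$.

Take $f$ proportional to $g(x)$ for $x\ge0$ and to $g(-x/\varrho)$ for $x\le0$. This density satisfies (H1), uniformly in $\kappa$. Join the optimal $\lceil k/2\rceil$ centers of its right half to the optimal $\lfloor k/2\rfloor$ centers of its left half. The two innermost centers are equidistant from $0$, so all centers are the means of their clusters. By Lemma 4 this vector is $c^*$. The corner of $\varphi$ is a cluster boundary, and (B2) gives $\gamma_j\lesssim\kappa\lambda$ for every $j$.

Let $Y(s)=W(c_1^*+s,\dots,c_k^*+s)$ and $b_j=(c_j^*+c_{j+1}^*)/2$. Then $Y'(0)=0$, and (B1) gives
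$$Y''(s)=2-2\sum_{j<k}(c_{j+1}^*-c_j^*)f(b_j+s),\qquad Y''(0)=2\sum_j\gamma_j\lesssim\kappa k^{-2}.$$
For $|u|\le\varepsilon/k$, regard $\sum_{j<k}(c_{j+1}^*-c_j^*)f'(b_j+u)$ as a Riemann sum for $f(c_k^*+u)-f(c_1^*+u)$. By Lemma 2(i) and (2), its error is
$$\lesssim k^{-1}\int f^{-1/3}|df'|\lesssim k^{-1},$$
because $f'$ has a bounded jump at $0$ and $|f''|\lesssim(1+x^2)f$ elsewhere. The two end values are also $\lesssim k^{-1}$. Indeed, the integral of $f^{1/3}$ over the tail beyond $x$ is $\gtrsim f(x)^{1/3}/(1+|x|)\gtrsim f(x)$, and at these two points it is $\lesssim k^{-1}$. Integration in $u$ yields
$$Y(s)-D_k\lesssim\kappa s^2k^{-2}+|s|^3k^{-1},\qquad|s|\le\varepsilon/k. \tag{9}$$

Let $\delta_0=\varepsilon_2n^{-1/2}$ and $\kappa=C_1\delta_0k^2$. Define $P_\pm$ by taking $\delta_j=\pm\delta_0$ when $m_j\ge k/4$, and $\delta_j=0$ otherwise. There are $\asymp k$ such indices, and they have $h_j\asymp q_j\asymp1/k$ and $|c_j^*|\lesssim1$. Choose $C_1$ large and then $\varepsilon_2$ small. Then $\kappa\le1$, Lemma 5 applies, and $P_+^n$ and $P_-^n$ are at total variation distance at most $\frac12$.

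Shift all centers by $\pm s$, where $s=\varepsilon_3\delta_0^{1/2}\le\varepsilon_3/k$. For small $\varepsilon_3$, (9) and Lemma 5(iii) give
$$\min W_\pm\le D_k+C\delta_0s^2+Cs^3/k-\delta_0s/(Ck)\le D_k-\varepsilon\delta_0^{3/2}/k .$$
Since $W_++W_-=2W\ge2D_k$, every $c$ satisfies
$$\Delta_+(c)+\Delta_-(c)\gtrsim\delta_0^{3/2}/k. \tag{10}$$
Le Cam's two point argument proves the first assertion.

On the perturbed intervals, $d_{c^\pm}\lesssim1/k$. Hence (10) and Lemma 2 give
$$\frac{\delta_0^{3/2}}k\lesssim\Delta_+(c^-)+\Delta_-(c^+)=\int(d_{c^-}^2-d_{c^+}^2)\,d(P_+-P_-)\lesssim\frac{\delta_0}k\Big(\sum_jq_j(c_j^+-c_j^-)^2\Big)^{1/2}.$$
The weights in both norms $\|\cdot\|_\pm$ are $\asymp q_j$. Thus $c^+$ and $c^-$ are $\gtrsim n^{-1/4}$ apart, and the second assertion follows by the same two point argument. ∎

## 4. Uniform Rates for k ≥ 2

The first term in (8) resists changes in the spacing of the centers, but it does not resist a common translation. The second term can vanish at the optimum. However, the corners of $I$ cannot remain at split points which are moving. The next result makes this quantitative.

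**Proposition 1.** *Let $c=c^*+v$ be regular, and let $U=|v_{j_0}|$. Then*
$$\sum_{j<k}q_j(v_{j+1}-v_j)^2+\frac{U^2}k\min\Big(U,\frac1k\Big)\lesssim\Delta(c). \tag{11}$$

*Proof.* Let $t$ and $t^*$ be the split points of the clusters of $c$ and $c^*$, and put $t(s)=t^*+s(t-t^*)$ for $0\le s\le1$. Then $\nabla V(t^*)=0$ and
$$\Delta(c)=V(t)-V(t^*)+\sum_jp_j(t)(c_j-\mu_j(t))^2. \tag{12}$$
The point $Q(t_j(s))$ lies between the $j$th cluster boundaries of $c$ and $c^*$. By (2), (4) and Lemma 2, uniformly in $s$, one has $p_j\asymp q_j$, $I\lesssim f_j$ on the $j$th interval, and $I(t_j(s))\asymp f_j\asymp f_{j+1}$ for $1\le j<k$. From (6) and (7),
$$\beta_j\asymp h_j,\qquad\tilde\beta_j\asymp\tilde\alpha_{j+1}\asymp q_j\qquad(1\le j<k). \tag{13}$$

*The first term.* Let $\Psi_j$ be $V_j$ minus its tangent plane at $t^*$. Then $\Psi_j\ge0$ everywhere, and $\sum_j\Psi_j(t)=V(t)-V(t^*)$. For $j<k$, put
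$$a=\partial\Psi_j(t)/\partial t_j=\beta_j(t)^2-\beta_j(t^*)^2,$$
so that $|a|\lesssim h_j^2$.

Move $t_j$ alone by $-\varepsilon aq_j/h_j^2$. This is a small fraction of $q_j$, so $I(t_j)$ remains $\asymp f_j$ by concavity. During the move, (8) bounds the second derivative by $2p_j/I(t_j)^2\lesssim h_j^2/q_j$. Since $\Psi_j$ is still nonnegative afterwards, Taylor's formula with small $\varepsilon$ gives
$$\Psi_j(t)\gtrsim a^2q_j/h_j^2\asymp q_j(\beta_j(t)-\beta_j(t^*))^2 .$$
Cluster boundaries are midpoints, so
$$\tfrac12(v_{j+1}-v_j)=\beta_j(t)-\beta_j(t^*)-(c_j-\mu_j(t)).$$
Together with (12), this bounds the sum in (11).

*The second term.* Let $I_{\max}(s)=\max_jI(t_j(s))$, which is $\gtrsim1$. Call $j$ *high at $s$* if $I(t_j(s))\ge I_{\max}(s)/2$. Put $\mathcal B=\{j<k:f_j\ge\varepsilon_4\}$. For small $\varepsilon_4$, this set contains every index that is high at some $s$, together with its neighbors in $\{1,\dots,k-1\}$.

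By unimodality, $q_i\gtrsim1/k$ for every $i$ between $j_0$ and an element of $\mathcal B$. The first part and the Cauchy–Schwarz inequality give
$$|(v_j+v_{j+1})/2-v_{j_0}|\lesssim k\Delta(c)^{1/2},\qquad j\in\mathcal B .$$
If $U\le Ck\Delta(c)^{1/2}$, there is nothing more to prove. Otherwise, for large $C$, all the numbers $t_j-t_j^*$ with $j\in\mathcal B$ have the same sign and are of size $\asymp U$. Suppose they are positive; the other case is symmetric.

Let $\Gamma(s)$ be the sum of $\gamma_j(t(s))$ over the intervals having an endpoint indexed by $\mathcal B$. By (8) and (13),
$$\Delta(c)\ge\int_0^1(1-s)\frac{d^2}{ds^2}V(t(s))\,ds\gtrsim U^2\int_0^{1/2}\Gamma(s)\,ds. \tag{14}$$
On such an interval let $\zeta_j(s)=\sup(I-I_{t(s)})$. This difference is nonnegative and concave, the interval has length $\gtrsim1/k$, and $I\lesssim1$. Hence (7) gives $\zeta_j(s)\lesssim k\gamma_j(t(s))$.

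Fix $s\le\frac14$, and put $\eta=\min(\frac14,\varepsilon/(kU))$. Let $j$ be high at $s$, and let $\Theta_j$ be the drop in the slope of $I_{t(s)}$ at $u=t_j(s)$. For small $\varepsilon$, the points $u_-=t_{j-1}(s+\eta)$ and $u_+=t_j(s+\eta)$ lie in the $j$th and $(j+1)$st closed intervals of $t(s)$. Moreover $u-u_-\asymp1/k$ and $u_+-u\asymp\eta U$.

Evaluate at $u$ the chord of $I$ over $[u_-,u_+]$. Its value is at least $I(u)-\zeta_j(s+\eta)$. By comparison with the chord of $I_{t(s)}$, its value is at most
$$I(u)-\Theta_j\frac{(u-u_-)(u_+-u)}{u_+-u_-}+\zeta_j(s)+\zeta_{j+1}(s).$$
Therefore
$$\Theta_j\,\eta U\lesssim\zeta_j(s)+\zeta_{j+1}(s)+\zeta_j(s+\eta). \tag{15}$$

The high indices are consecutive. By concavity, the slope of $I_{t(s)}$ just before the first of them is at least $I_{\max}(s)/2$, and the slope just after the last is at most $-I_{\max}(s)/2$. Thus their drops $\Theta_j$ sum to $\gtrsim1$. Summing (15) gives
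$$\Gamma(s)+\Gamma(s+\eta)\gtrsim\eta U/k\asymp k^{-1}\min(U,1/k).$$
Integrate over $0\le s\le\frac14$ and use (14). ∎

**Corollary 1.** *If $c=c^*+v$ is regular and $\Delta(c)\le\lambda y^2$, with $y\ge0$, then*
$$\sum_{j<k}m_j^2(v_{j+1}-v_j)^2\lesssim y^2,\qquad\sum_j(v_j-v_{j_0})^2\lesssim y^2,\qquad|v_j-v_{j_0}|\lesssim ym_j^{-1/2}, \tag{16}$$
$$U\lesssim(y/k)^{2/3}+yk^{-1/2}\lesssim k^{-1}+yk^{-1/2}. \tag{17}$$

*Proof.* The first bound and (17) follow from (3) and (11). The second bound is Hardy's inequality $\sum_j(\sum_{l\ge j}a_l)^2\le4\sum_ll^2a_l^2$, applied on each side of $j_0$. The third follows from the Cauchy–Schwarz inequality. ∎

With $L$ as in Lemma 3, let $T(r)$ be the supremum of $|\int(d_c^2-d_{c^*}^2)\,d(P_n-P)|$ over $L$-regular $c$ with $\Delta(c)\le r$.

**Lemma 6.** *Under (H1) and (H2), $ET(r)^4\lesssim(Rr)^2$ for all $r\ge R$.*

*Proof.* Put $\Xi=\lambda^{-1}\max_i\int_{J_i}H^2dP_n$. Bound the largest squared deviation from the mean by the sum of the squared deviations. Then (3) and (5) give
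$$E\Xi^2\lesssim1+\sum_i(nq_i)^{-1}\lesssim1 .$$

Introduce independent centered Gaussian processes $Z_1,\dots,Z_k$ on $\mathbb R$. For $m_j\le M$, let $Z_j(u)=N_ju$ with $N_j$ standard normal. For $m_j>M$, let $Z_j$ have covariance $m_j^{-2}\exp(-m_j^2(u-u')^2)$. In the second case the increments have variance $\asymp\min(|u-u'|,m_j^{-1})^2$, and in the first their variance is at least this quantity. Let $\mathcal G=E\sup\sum_jZ_j(v_j)$, the supremum being over the vectors $c^*+v$ which define $T(r)$.

Apply Gaussian symmetrization to $T(r)$. Conditionally on the sample, use the equivalence of moments of Gaussian suprema and the Sudakov–Fernique inequality [11]. By Lemma 2(iii),
$$ET(r)^4\lesssim E\Xi^2\,(\lambda/n)^2\mathcal G^4. \tag{18}$$
Put $y=(r/\lambda)^{1/2}$. It suffices to bound the contribution to $\mathcal G$ of the indices $j\le j_0$, since the others are treated in the same way.

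Let $l=\min(\lfloor M\rfloor,j_0)$. Summation by parts gives
$$\sum_{j\le l}N_jv_j=v_l\sum_{j\le l}N_j-\sum_{j<l}(N_1+\dots+N_j)(v_{j+1}-v_j).$$
By (16) and (17), its expected supremum is
$$\lesssim\sqrt k\,(y/k)^{2/3}+y+y\Big(\sum_{j<l}j^{-1}\Big)^{1/2}\lesssim k^{5/6}r^{1/3}+y\sqrt{\log(2+M)}.$$

Divide the remaining indices into blocks $m<j\le2m$, where $m=2^iM$ and $i\ge0$. On one block, (16) and (17) give
$$\sum v_j^2+m^2\sum(v_{j+1}-v_j)^2\lesssim a^2,\qquad a=y+m^{-1/2}.$$
In the discrete cosine basis this is an ellipsoid with semiaxes $\lesssim a,a/2,a/3,\dots$. Its Euclidean metric entropy at scale $u$ is $\lesssim a/u$, by the standard bound for first order Sobolev balls [4]. The Gaussian metric of the block is dominated by a multiple of the Euclidean metric, and has diameter $\lesssim m^{-1/2}$. Dudley's entropy bound [11] shows that the block contributes
$$\lesssim\int_0^{Cm^{-1/2}}(a/u)^{1/2}du\lesssim y^{1/2}m^{-1/4}+m^{-1/2}.$$
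These contributions sum to $\lesssim y+M^{-1/2}$. Altogether,
$$\sqrt{\lambda/n}\;\mathcal G\lesssim(k^{-1}n^{-3/4})^{2/3}r^{1/3}+\sqrt{r\log(2+M)/n}+n^{-1}\lesssim\sqrt{Rr}.$$
Substitution in (18) proves the lemma. ∎

**Theorem 2.** *For every $P\in\mathcal L$ and $2\le k\le n^{1/3}$,*
$$E\Delta(\hat c)\lesssim\sigma^2R(n,k).$$

*Proof.* Assume (H1). By Lemma 3, $W_n(\tilde c)\le W_n(c^*)+C\lambda S^{13}$. Hence
$$\Delta(\tilde c)\le\int(d_{\tilde c}^2-d_{c^*}^2)\,d(P-P_n)+C\lambda S^{13}.$$
Separating the cases $\Delta(\tilde c)\le R$ and $2^{i-1}R<\Delta(\tilde c)\le2^iR$ gives
$$\tfrac12\Delta(\hat c)\le T(R)+\sum_{i\ge1}\big(T(2^iR)-2^{i-2}R\big)_++C\lambda S^{13}.$$
Since $(x-a)_+\le x^4/a^3$ for $x,a>0$, Lemma 6 bounds the expectation of the $i$th summand by $C2^{-i}R$. Also $ET(R)\lesssim R$ and $\lambda ES^{13}\lesssim\lambda/M=1/n$. ∎

**Corollary 2.** *For every $P\in\mathcal L$, $2\le k\le n^{1/4}/\log n$, and $x>0$,*
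$$P^n\big(\|\hat c-c^*\|>x\sigma n^{-1/4}\big)\lesssim x^{-2}+n^{-1/4}.$$

*Proof.* Assume (H1). The event $S>0$ has probability $\lesssim1/M\le n^{-1/4}$. On its complement $\hat c$ is regular, and (3) and Corollary 1 give
$$\|\hat c-c^*\|^2\lesssim U^2+k^{-1}\sum_j(v_j-v_{j_0})^2\lesssim(k\Delta(\hat c))^{2/3}+k^2\Delta(\hat c).$$
In the stated range $R\lesssim k^{-1}n^{-3/4}$, so the right side has expectation $\lesssim n^{-1/2}$. Markov's inequality completes the proof. ∎

It remains to show that the logarithmic term cannot be removed. It arises in a nearly exponential tail, where each of logarithmically many blocks of clusters costs order $1/n$. The argument is a Bayesian version of Assouad's method.

**Theorem 3.** *For $2\le k\le n^{1/3}$, every estimator $c_n$ satisfies*
$$\sup_{P\in\mathcal L}\sigma^{-2}E\Delta(c_n)\gtrsim n^{-1}\log(2+n/k^3).$$

*Proof.* If $k<n^{2/9}$, Theorem 1 is stronger. If $k\ge n^{2/9}$ and $k$ is bounded, only finitely many pairs $(n,k)$ occur, and Theorem 1 with a larger sample size gives a positive lower bound. Assume therefore that $k$ is large and $M\le k^{3/2}$.

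Put $m_*=M^{1/6}$ and $\kappa=1/m_*$. Define $x_*>0$ by $ke^{-x_*/3}=C_2m_*$, and take
$$f(x)\propto\exp\big(-|x|-\kappa(x-x_*)_+^2/2\big).$$
The half line $(x_*,\infty)$ has $z$-length $\asymp C_2m_*$. For large $C_2$ it contains the last $\lceil6m_*\rceil$ optimal clusters. Since $k-z(c_k^*)\gtrsim1$, one has $c_k^*-x_*\lesssim\log(2+m_*)$. Thus $-\varphi'\asymp1$ on $[x_*,c_k^*+C]$, and $k-z(x)\asymp kf(x)^{1/3}$ there. For these last clusters, (4) and (B2) give
$$f_j\asymp\lambda m_j^3,\qquad h_j\asymp m_j^{-1},\qquad q_j\asymp\lambda m_j^2,\qquad\gamma_j\lesssim\lambda. \tag{19}$$

Let $m$ run through those of the numbers $1,8,8^2,\dots$ which do not exceed $m_*$. Their number is $N\asymp\log(2+M)$. Let $\omega_m$ be independent uniform signs, and let $\tau>0$ be a small constant on which the implied constants do not depend. Put
$$\delta_j=\omega_m\tau M^{-1/2}m^{-3/2}\qquad\text{if }m\le k+1-j<2m,$$
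and $\delta_j=0$ otherwise. Since $|\delta_j|/(\kappa h_j^2)\lesssim\tau M^{-1/4}$, Lemma 5 applies. It also applies when the signs are replaced by numbers in $[-1,1]$.

Each block contributes $\asymp\tau^2/n$ to $\sum q_j\delta_j^2$. Let bars denote posterior means. The number $E|\bar\omega_m|$ is the total variation distance between the laws of the sample given $\omega_m=1$ and given $\omega_m=-1$. It is $\lesssim\tau$ by Lemma 5(ii). Consequently
$$E\sum_jq_j\bar\delta_j^2\lesssim\tau^3N/n. \tag{20}$$
As $W_\delta$ is affine in $\delta$, the Bayes risk of $c_n$ is
$$EW_{\bar\delta}(c_n)-ED(\delta)\ge ED(\bar\delta)-ED(\delta). \tag{21}$$

*An upper bound for $D(\delta)$.* Let $\theta$ be the trapezoid equal to $1$ on $[1,2]$ and to $0$ outside $(\frac12,4)$. For small $\eta>0$, put
$$v_j=\sum_m\omega_ms_m\,\theta\Big(\frac{k+1-j}m\Big),\qquad s_m=\eta\tau(Mm)^{-1/2}.$$
Then $m^3s_m\le\eta\tau$, so $|v_j|\le r_j$. Along the segment from $c^*$ to $c^*+v$, and at the indices which are moved, the coefficients in (B1) satisfy $e_{j-1},e_j\lesssim q_j$ and
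$$P(K_j)-e_{j-1}-e_j=\gamma_j+O\big(f_j\max_{|i-j|\le1}|v_i|\big).$$
By (19),
$$W(c^*+v)-D_k\lesssim\sum_m\lambda ms_m^2(1+m^3s_m)\lesssim\eta^2\tau^2N/n .$$
On the other hand, $\sum_jg_j\delta_jv_j\asymp\eta\tau^2N/n$. Fix $\eta$ small. Lemma 5(iii) gives
$$D(\delta)\le D_k-\varepsilon\tau^2N/n. \tag{22}$$

*A lower bound for $D(\bar\delta)$.* Now let $c=c^*+v$ be optimal for $P_{\bar\delta}$. It is regular with respect to $P$, and $W_{\bar\delta}(c^*)=D_k$. Hence
$$D(\bar\delta)-D_k=\Delta(c)+\int(d_c^2-d_{c^*}^2)\sum_j\bar\delta_j\psi_j\,dP .$$
Only $O(m_*)$ clusters of $c$ or $c^*$ meet the support of the perturbation. By Corollary 1, the sum of $v_j^2$ over their indices is $\lesssim\Delta(c)/\lambda+m_*k^{-2}$. Lemma 2(iii) and the Cauchy–Schwarz inequality bound the absolute value of the integral by
$$C\Big(\sum_jq_j\bar\delta_j^2\Big)^{1/2}\big(\Delta(c)+\lambda m_*k^{-2}\big)^{1/2}.$$
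Since $\lambda m_*k^{-2}=M^{7/6}/(nk^2)\le k^{-1/4}/n$, it follows that
$$D(\bar\delta)\ge D_k-C\sum_jq_j\bar\delta_j^2-k^{-1/4}/n. \tag{23}$$

By (20)–(23), the Bayes risk is at least $\{(\varepsilon\tau^2-C\tau^3)N-k^{-1/4}\}/n$. Choose $\tau$ small and then $k$ large. All the variances are $\asymp1$, so the theorem follows. ∎

For $k>n^{1/4}$ the first term of $R$ is smaller than the second. Theorems 1–3 therefore establish (1).

## Appendix A

*Proof of Lemma 1.* A log-concave density $g$ with mean $\mu$ and standard deviation $s$ satisfies
$$g(x)\le Cs^{-1}\exp(-|x-\mu|/(Cs)),$$
with $C$ absolute [10]. Together with Chebyshev's inequality and $1\le(\sup g)^{2/3}\int g^{1/3}$, this gives $\sup g\asymp1/s$ and $\int g^{1/3}\asymp s^{2/3}$. It also bounds the central moments, and shows that $|y-\mu|\lesssim s$ when $g(y)\gtrsim\sup g$. Apply these facts to $f$ and to $f1_J/P(J)$ to obtain (i).

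The derivative $I'=\varphi'\circ Q$ is nonincreasing, so $I$ is concave, as observed in [5]. Hence $I(t)/t$ is nonincreasing, and
$$t^{-1/3}z(Q(t))\propto t^{-1/3}\int_0^tI^{-2/3}=\int_0^1\big(t/I(ut)\big)^{2/3}du$$
is nondecreasing. With $F$ the distribution function, it follows for $x<y$ that
$$f(y)/f(x)\le F(y)/F(x)\le(z(y)/z(x))^3 .$$
This and its mirror image give (2). For the last assertion, choose $y$ with $f(y)\gtrsim1$. ∎

*Proof of Lemma 2.* Regularity gives $z(c_j)\asymp j$ and $k-z(c_j)\asymp k+1-j$. Part (i) follows from (2), (4), Lemma 1(i), and $z'\asymp kf^{1/3}$.

If $m(x)\gtrsim1$, a regular vector has a center within $z$-distance $L$ of $x$, and $f\asymp f(x)$ between the two points. Their distance is therefore $\lesssim f(x)^{-1/3}/k$. Taking $x=x_i$ gives $d_c\lesssim H$. Taking $x=c_j$ gives $d_{c'}(c_j)\lesssim h_j\lesssim m_j^{-1}$. On $K_j(c)$,
$$d_{c'}-d_c\le d_{c'}(c_j)\le|c_j-c_j'|,$$
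which proves (ii).

For (iii), use the clusters of $c$ where $d_{c'}\ge d_c$, and those of $c'$ elsewhere. Each cluster meets a bounded number of the $J_i$. ∎

*Proof of Lemma 3.* Let $\nu$ be $P$ or $P_n$, and let $c$ be optimal for $\nu$. Almost surely, its centers are distinct, are interior to the support of $P$, and are the $\nu$-means of their clusters $K_j$.

Let $D_l^\nu$ be the optimal value with $l$ centers. The sequence $l\mapsto D_l^\nu$ is convex. For finitely supported measures on the line this is a known consequence of the Monge property [1, 7]. It extends to $P$ by approximation, because $(D_l^\nu)^{1/2}$ is Lipschitz in $\nu$ for the quadratic Wasserstein distance.

Let $A$ be a large multiple of $8$. Divide the support into intervals $G_1,\dots,G_{Ak}$ of $z$-length $1/A$. Let $\bar x_i$ be the $P$-mean of $G_i$, and put $\ell_i=\min(i,Ak+1-i)$. Call $G_i$ *good* if both ratios
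$$\frac{\nu(G_i)}{P(G_i)},\qquad\frac1{w(G_i)}\int_{G_i}(x-\bar x_i)^2d\nu$$
lie in $[\frac12,2]$, and *bad* otherwise. Let $Y_i$ be their sum, and put $S=\sum_{\text{bad }i}\ell_i(1+Y_i)$. Thus $S=0$ when $\nu=P$. Every $G_i$ meeting $\{m\ge S\}$ is good, and for all $a$,
$$\int_{G_i}(x-a)^2d\nu\le2Y_i\int_{G_i}(x-a)^2dP. \tag{A1}$$
In Steps 1–4 suppose that $S\le\varepsilon k^{1/4}$. In Steps 1 and 2 the implied constants do not depend on $A$.

*Step 1: the value of one center.* Group the $G_i$ into $\lceil k/2\rceil$ intervals of $z$-length at most $2$. By (A1), $D^\nu_{\lceil k/2\rceil}\lesssim\lambda(k+S)\lesssim\lambda k$. Using the $G_i$ themselves gives $D^\nu_{Ak}\lesssim\lambda k/A^2$.

Next divide the support into $8k$ intervals of equal $z$-length. Discard the two extreme ones, those containing a bad $G_i$, and those which contain a center of $c$ or adjoin one that does. At least $3k$ remain. For $x$ in a remaining interval, (2) shows that its $\nu$-mass is $\gtrsim f(x)^{2/3}/k$ and that its neighbors have length $\gtrsim f(x)^{-1/3}/k$. Each such interval contributes $\gtrsim\lambda$, so $D_k^\nu\gtrsim\lambda k$. For large $A$, convexity now gives
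$$D_k^\nu-D_{k+1}^\nu\lesssim\lambda,\qquad D_{k-1}^\nu-D_k^\nu\gtrsim\lambda/A. \tag{A2}$$
Deleting $c_j$ and assigning its cluster to $c_{j+1}$ shows that
$$\nu(K_j)(c_{j+1}-c_j)^2\gtrsim\lambda/A. \tag{A3}$$

*Step 2: the extreme centers when $S=0$.* Suppose that $c_1\in G_1$. Let $y_i$ be the right endpoint of $G_i$, take $3\le r\le A$, and put $a=f(y_r)^{1/3}/(Ak)^2$. By (2), $f\lesssim f(y_r)$ to the left of $y_r$, and $f\asymp f(y_r)$ on $G_r$. Lemma 1 and (A1) give
$$\int_{x<c_1}(c_1-x)\,d\nu\le\int_{G_1}(y_1-x)\,d\nu\lesssim a,\qquad\int_{G_r}(x-c_1)\,d\nu\gtrsim(r-2)a .$$
Since $c_1$ is the mean of $K_1$, a large absolute choice of $r$ forces $K_1\subset(-\infty,y_r]$. The right endpoint of $K_1$ is $(c_1+c_2)/2$, so Jensen's inequality gives
$$\nu(K_1)(c_2-c_1)^2\le4\int_{x\le y_r}(y_r-x)^2d\nu\lesssim\lambda(r/A)^3 .$$
For large $A$ this contradicts (A3). Fix such an $A$. By symmetry, $m(c_j)\ge1/A$ for every $j$ when $S=0$.

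*Step 3: the gaps.* Let $J\subset\{m\ge S\}$ be an open interval of large $z$-length $L_1$ containing no center. Let $x$ be its $z$-midpoint, let $G_i\ni x$, and put $h=f(x)^{-1/3}/k$. By (2), $G_i$ has length $\lesssim h$ and mass $\nu(G_i)\gtrsim\lambda/h^2$, and its distance from every center is $\gtrsim L_1h$. Inserting a center at $x$ gains $\gtrsim L_1^2\lambda$. This contradicts (A2) for a large absolute $L_1$, which is now fixed.

Consider consecutive centers $c_j,c_{j+1}$. If $S>0$, require them to lie in $\{m\ge S+L_1\}$. Then $K_j$ is within $z$-distance $L_1$ of $c_j$ and is covered by good intervals, so $\nu(K_j)\lesssim f(c_j)^{2/3}/k$. Also $f\asymp f(c_j)$ between the two centers. By (A3), their $z$-distance is $\gtrsim1$.

This proves that $c$ is regular when $S=0$, and in particular that $c^*$ is regular.

*Step 4: repairing the ends when $S\ge1$.* If $1\le z(y)\le k/2$, Lemma 1 and (A1) give
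$$\int_{x<y}(x-y)^2\,d(P+\nu)\lesssim S\lambda z(y)^3. \tag{A4}$$
Delete all centers with $z<S+L_1$. By Step 3 the next center has $z\lesssim S$, so the cost is $\lesssim\lambda S^4$. By (A2) and convexity, the number deleted is $\lesssim S^4$.

Return to $c$, and let $c_j$ be its first center with $z(c_j)\ge4(S^4+L_1)$. The preceding count and Step 3 give $j\asymp z(c_j)\asymp S^4$. Also $z(c_j)<k/2$ if $\varepsilon$ is small. Replace $c_1,\dots,c_{j-1}$ by points which divide $(0,z(c_j))$ equally on the $z$-scale, and do the same at the right end. The resulting vector $\tilde c$ is regular. By (A4), both criteria change by $\lesssim\lambda S^{13}$.

*Step 5: large $S$.* If $S>\varepsilon k^{1/4}$, take $\tilde c=(x_1,\dots,x_k)$. By (A1), $\int x^2d\nu\lesssim S$. Some center of $c$ has $c_j^2\le\int x^2d\nu$ by Jensen's inequality, and $|x_{j_0}|\lesssim1$. Hence both criteria, at both vectors, are $\lesssim S\lesssim\lambda S^{13}$.

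*Step 6: the moments of $S$.* For $\nu=P_n$, each of the two ratios is an average of $n$ independent variables with mean one and $a$th moment $\lesssim P(G_i)^{1-a}$. Moreover $nP(G_i)\gtrsim M\ell_i^2\ge1$. By Rosenthal's inequality, each ratio has $a$th absolute central moment $\lesssim(M\ell_i^2)^{-a/2}$ for $a\ge2$.

Thus the moments of $Y_i$ are bounded, and $G_i$ is bad with probability $\lesssim(M\ell_i^2)^{-52}$. The inequalities of Minkowski and Hölder give
$$(ES^{13})^{1/13}\lesssim\sum_i\ell_i(M\ell_i^2)^{-2}\lesssim M^{-2},$$
which is more than is required. ∎

## Appendix B

The derivatives of the two forms of the criterion are collected here.

*Proof of Lemma 4.* The first derivatives follow by direct differentiation. Since $Q'=1/I$, $\partial\mu_j/\partial t_j=\beta_j/p_j$, and $\partial\mu_j/\partial t_{j-1}=\alpha_j/p_j$, the second directional derivative is
$$2\big[\tilde\alpha_j\xi_{j-1}^2+\tilde\beta_j\xi_j^2-(\tilde\alpha_j\xi_{j-1}+\tilde\beta_j\xi_j)^2/p_j\big].$$
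Substituting $p_j=\tilde\alpha_j+\tilde\beta_j+\gamma_j$ gives (8). If the centers are the means of their clusters, then $\beta_j=\alpha_{j+1}$ for all $j<k$. The gradient of the convex function $V$ therefore vanishes. ∎

Now suppose that $f>0$ on $\mathbb R$. Put
$$e_j=\tfrac12(c_{j+1}-c_j)f\big((c_j+c_{j+1})/2\big),\qquad e_0=e_k=0 .$$
Differentiating $\partial W/\partial c_j=-2\int_{K_j}(x-c_j)\,dP$ shows that the second derivative of $W$ in the direction $v$ is
$$\sum_{j<k}e_j(v_{j+1}-v_j)^2+2\sum_j\big(P(K_j)-e_{j-1}-e_j\big)v_j^2. \tag{B1}$$
At $c^*$ one has $e_j=\tilde\beta_j=\tilde\alpha_{j+1}$, so the coefficient in parentheses is $\gamma_j$.

Finally, suppose that $\varphi'$ is Lipschitz with constant $\kappa$ in the interior of $K_j=K_j(c^*)$. Integration by parts and Lemmas 1–3 give
$$\gamma_j=-\int_{K_j}(x-c_j^*)\big(\varphi'(x)-\varphi'(c_j^*)\big)\,dP\le\kappa\,w(K_j)\lesssim\kappa\lambda. \tag{B2}$$
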